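\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A Barrier Proof of Convergence for\\ PDE-based Shape Registration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
W{\o}ien and Grasmair compute square root velocity distances between curves with monotone schemes for a Hamilton--Jacobi--Bellman equation, and deduce convergence from the theory of viscosity solutions. We give a short, self-contained proof that uses none of this theory. The numerical solution is trapped between smooth barriers: an average of the value function from above, and explicit parabolic ridges along almost optimal paths from below. This yields uniform convergence of bounded discrete solutions, and their existence on fine grids, under the original hypotheses: a continuous non-negative weight, a compact set of non-zero steps containing every increasing direction, and a monotone, consistent interpolation that preserves constants. The original locality assumption is not needed.
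\end{abstract}

\section{Introduction}

Comparing curves independently of their parametrisation is a basic task in the study of outlines in images, of proteins, and of recorded motions. A standard tool is the \emph{Square Root Velocity} (SRV) distance \cite{srivastava}. To evaluate it, one maximises a functional of the form
\begin{equation}\label{eq:J}
  J(\varphi) = \int_0^1 f\bigl(\varphi_1(t),\varphi_2(t)\bigr)\sqrt{\varphi_1'(t)\varphi_2'(t)}\,dt
\end{equation}
over pairs of reparametrisations. For curves with scaled SRV transforms $q_1$ and $q_2$, the weight is $f(x)=\max\{\langle q_1(x_1),q_2(x_2)\rangle,0\}$, and the distance is the arccosine of the maximum (see \cite{bruveris} and \cite[Section~2]{wg}).

Since $J$ can have many local maxima, it is natural to use dynamic programming. This leads to a value function $u$ on the unit square and to a Hamilton--Jacobi--Bellman (HJB) equation. The same equation describes the continuum limit of non-dominated sorting \cite{ceh14}, and particular schemes for it were analysed in that context in \cite{ceh15,calder}. W{\o}ien and Grasmair introduced two general families of schemes, based on $Du$ and on $D(u^2)$. Their main result is that both families converge \cite[Theorems~3 and~4]{wg}.

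Their proof is brief because it quotes three substantial results. The value function is a viscosity solution of the HJB equation \cite[Theorem~2]{ceh14}. The equation has a comparison principle, obtained by doubling the variables \cite[Theorem~3]{ceh14}. Finally, the upper and lower limits of a monotone, stable and consistent scheme are viscosity sub- and supersolutions \cite{bs}. In order to combine these results, one also has to control the limits on the coordinate axes, where $u$ need not be Lipschitz continuous. The proofs in \cite{ceh15,calder} rely on viscosity solutions as well; in \cite{ceh15}, the limit is extracted by means of a discrete H\"older estimate.

In this paper, we prove both theorems without any of these results. We construct smooth strict supersolutions and subsolutions that approximate $u$, and compare the numerical solution with them at a single grid point. The main step is the subsolution. Any smooth path with positive derivatives can be turned into the diagonal $s=t$ by reparametrising the two axes. In these coordinates, the function
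\[
  F(s)-K(s-t)^2-\eps
\]
is a strict subsolution on the whole square, provided that $F'$ lies below the integrand of $J$ along the path and $K$ is large. The boundary conditions then reduce to checking a sign, and no regularity estimate or limit function of the numerical solutions is required.

Several ingredients are classical. The comparison at an extremal point is the usual way of exploiting monotonicity \cite{cl,bs}. Mollification gives one-sided bounds for schemes with convex Hamiltonians in the work of Krylov \cite{krylov}, and the corresponding description of value functions as envelopes of smooth functions is known from duality theory \cite{vinter}. Closest in structure to our proof is the error analysis of Barles and Jakobsen \cite{bj}, who obtain the opposite bound from finitely many smooth functions. They construct these from viscosity solutions of an auxiliary switching system, whereas ours are explicit. Penalising the squared distance to a reference trajectory is familiar from differential games \cite{ks}. We also borrow the linear perturbation that makes a supersolution strict from \cite{ceh14}, and the factorisation \eqref{eq:scaling} and the ordering of the two schemes from \cite{calder,wg}.

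Section~\ref{se:prelim} collects the definitions. The barriers are constructed in Section~\ref{se:barriers} and applied to the schemes in Section~\ref{se:schemes}. Appendix~\ref{se:ddp} uses the same barriers to prove the remaining convergence theorem of \cite{wg}, which concerns fully discretised dynamic programming.

\section{Preliminaries}\label{se:prelim}

Let $\Omega=[0,1]^2$ and $\Gamma=\{x\in\Omega : x_1x_2=0\}$. Inequalities between vectors are meant componentwise. Throughout, $f\colon\Omega\to\R_{\ge0}$ is continuous. Composing it with the projection onto $\Omega$, we regard $f$ as a bounded, uniformly continuous function on $\R^2$, and we write
\[
  \ell(x,\alpha) := f(x)\sqrt{\alpha_1\alpha_2}\qquad\text{for }\alpha\ge0.
\]

\subsection{The Value Function}

For $x\ge0$, let $\mathcal A(x)$ be the set of absolutely continuous paths $\varphi\colon[0,1]\to\R^2$ from $0$ to $x$ with $\varphi'\ge0$ almost everywhere. The \emph{value function} is
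\[
  u(x) := \sup_{\varphi\in\mathcal A(x)} J(\varphi).
\]
It is non-negative and vanishes on the axes, and its values on $\Omega$ do not depend on the extension of $f$. We need two further properties. First, rescaling the components of the paths gives
\begin{equation}\label{eq:scaling}
  u(x)=\sqrt{x_1x_2}\,\sup_{\varphi\in\mathcal A(1,1)}\int_0^1 f(x_1\varphi_1,x_2\varphi_2)\sqrt{\varphi_1'\varphi_2'}\,dt .
\end{equation}
As $\int_0^1\sqrt{\varphi_1'\varphi_2'}\,dt\le1$, the supremum inherits the modulus of continuity of $f$. Thus $u$ is continuous. Second, $J$ does not depend on the speed of a path, so appending a straight segment shows that
\begin{equation}\label{eq:dpp}
  u(x+r\alpha)\ge u(x)+\int_0^r\ell(x+\sigma\alpha,\alpha)\,d\sigma
  \qquad\text{for }x,\alpha\ge0\text{ and }r>0.
\end{equation}

\subsection{The Hamiltonian}

The schemes maximise over a set $A$ of steps, which is chosen as in \cite[Assumption~1]{wg}.

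\begin{assumption}\label{asm:A}
The set $A\subset\R^2_{\ge0}\setminus\{0\}$ is compact, and the positive multiples of its elements are dense in $\R^2_{\ge0}$.
\end{assumption}

The set $\{\alpha/|\alpha| : \alpha\in A\}$ is then compact, so every non-zero $\beta\ge0$ has a positive multiple in $A$. The HJB equation reads $H(x,Du)=0$, with the continuous Hamiltonian
\[
  H(x,p) := \max_{\alpha\in A}\bigl(\ell(x,\alpha)-p\cdot\alpha\bigr).
\]
Because $\ell$ is positively homogeneous in $\alpha$, we have that
\begin{equation}\label{eq:sign}
  H(x,p)>0\qquad\text{whenever } p\cdot\beta<\ell(x,\beta)\text{ for some }\beta\ge0.
\end{equation}

\section{Barriers for the HJB Equation}\label{se:barriers}

Let Assumption~\ref{asm:A} hold. We call a function $\psi\in C^\infty(\R^2)$
\begin{itemize}
  \item an \emph{upper barrier} if $\psi>0$ on $\Omega$ and $H(x,D\psi(x))<0$ for all $x\in\Omega$,
  \item a \emph{lower barrier} if $\psi<0$ on $\Gamma$ and $H(x,D\psi(x))>0$ for all $x\in\Omega$.
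\end{itemize}
In both cases, $H(x,D\psi(x))$ is bounded away from zero on the compact set $\Omega$.

\subsection{Upper Barriers}

The inequality \eqref{eq:dpp} is linear in $u$, and therefore survives averaging.

\begin{lemma}\label{le:upper}
For every $\eps>0$ there is an upper barrier $\psi$ with $\psi\le u+4\eps$ on $\Omega$.
\end{lemma}

\begin{proof}
Choose $\delta>0$ such that $u(x+y)\le u(x)+\eps$ and $f(x+y)\ge f(x)-\eps$ for all $x\in\Omega$ and $y\in[0,\delta]^2$. Let $\rho$ be a smooth probability density supported in $[0,\delta]^2$, extend $u$ by zero to $\R^2$, and set
\[
  \psi(x) := \int u(x+y)\rho(y)\,dy+\eps(1+x_1+x_2).
\]
Then $\psi$ is smooth and $0<\psi\le u+4\eps$ on $\Omega$. Given $x\in\Omega$ and $\alpha\in A$, we apply \eqref{eq:dpp} at $x+y$, integrate against $\rho$, divide by $r$, and let $r\to0$. This gives
\[
  D\psi(x)\cdot\alpha\ge(f(x)-\eps)\sqrt{\alpha_1\alpha_2}+\eps(\alpha_1+\alpha_2)>\ell(x,\alpha).\qedhere
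\]
\end{proof}

\subsection{Lower Barriers}

From below, we approximate $u$ at one point at a time. For this, a single path suffices.

\begin{lemma}\label{le:lower}
For every $z\in\Omega$ and $\eps>0$ there is a lower barrier $\psi$ with $\psi(z)>u(z)-3\eps$.
\end{lemma}

\begin{proof}
If $z\in\Gamma$, take $\psi(x)=-\eps(1+x_1+x_2)$. Otherwise, choose $\varphi\in\mathcal A(z)$ with $J(\varphi)>u(z)-\eps$.

We may assume that $\varphi_1$ and $\varphi_2$ extend to smooth increasing diffeomorphisms of $\R$. Indeed, by mollifying, adding a small constant and normalising, we can approximate $\varphi_i'$ in $L^1(0,1)$ by smooth functions on $\R$ that have a positive infimum and integral $z_i$ over $[0,1]$. The corresponding paths converge uniformly, and the square roots of their derivatives converge in $L^2$, since $|\sqrt a-\sqrt b|^2\le|a-b|$. Hence the values of $J$ converge.

Now introduce coordinates $(s,t)$ by $x=(\varphi_1(s),\varphi_2(t))$. Then $z$ is the point $s=t=1$, we have $st=0$ on $\Gamma$, and $\Omega$ lies in a square $0\le s,t\le R$ with $R\ge1$. Write
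\[
  \beta := \bigl(\varphi_1'(s),\varphi_2'(t)\bigr),\qquad G(s,t) := \ell(x,\beta).
\]
The function $G$ is continuous, and $J(\varphi)=\int_0^1G(s,s)\,ds$. Choose a polynomial $F$ with $F(0)=0$ and
\[
  G(s,s)-\eps<F'(s)<G(s,s)\qquad\text{for }0\le s\le R,
\]
and let $M=\max_{[0,R]}|F'|$. By compactness, we can fix $K>M^2/(4\eps)$ so large that $F'(s)<G(s,t)$ for all $s,t\in[0,R]$ with $|s-t|\le M/K$. Define
\[
  \psi := F(s)-K(s-t)^2-\eps,
\]
so that $\partial_s\psi=F'(s)-2K(s-t)$ and $\partial_t\psi=2K(s-t)$. We check the required properties:
\begin{itemize}
  \item \emph{Near the path}: If $|s-t|\le M/K$, the chain rule gives
  \[
    D\psi(x)\cdot\beta=\partial_s\psi+\partial_t\psi=F'(s)<\ell(x,\beta).
  \]
  Thus $H(x,D\psi(x))>0$ by \eqref{eq:sign}.
  \item \emph{Away from the path}: If $|s-t|>M/K$, then $\partial_s\psi<0$ or $\partial_t\psi<0$. Hence $D\psi(x)\cdot e_i<0=\ell(x,e_i)$ for a coordinate vector $e_i$, and \eqref{eq:sign} applies again.
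  \item \emph{On $\Gamma$}: Here $s=0$ or $t=0$, so $F(s)\le M|s-t|$. Therefore $\psi\le M^2/(4K)-\eps<0$.
  \item \emph{At $z$}: We have $\psi(z)=F(1)-\eps>J(\varphi)-2\eps>u(z)-3\eps$.\qedhere
\end{itemize}
\end{proof}

\subsection{A Convergence Criterion}

For $h=1/N$ with $N\in\mathbb N$, let $\Omega_h=\Omega\cap h\mathbb Z^2$.

\begin{lemma}\label{le:criterion}
Let $u_h\colon\Omega_h\to\R$. Assume that $u_h\le\psi$ for each upper barrier $\psi$ and $u_h\ge\psi$ for each lower barrier $\psi$, once $h$ is below a threshold that may depend on $\psi$. Then $\max_{\Omega_h}|u_h-u|\to0$ as $h\to0$.
\end{lemma}

\begin{proof}
Let $\eps>0$. Lemma~\ref{le:upper} gives $u_h\le u+4\eps$ for small $h$. By Lemma~\ref{le:lower}, the relatively open sets $\{\psi>u-3\eps\}$, where $\psi$ is a lower barrier, cover $\Omega$. Finitely many of them suffice, and thus $u_h>u-3\eps$ on $\Omega_h$ for small $h$.
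\end{proof}

\section{Convergence of Monotone Schemes}\label{se:schemes}

The schemes of \cite{wg} are built from an approximation $g_h(x,\alpha,w)\in\R$ of the value of a grid function $w\colon\Omega_h\to\R$ at the point $x-h\alpha$.

\begin{assumption}\label{asm:g}
For $x\in\Omega_h\setminus\Gamma$ and $\alpha\in A$, the following hold:
\begin{enumerate}[label=(\alph*)]
  \item If $w\le\tilde w$, then $g_h(x,\alpha,w)\le g_h(x,\alpha,\tilde w)$.
  \item For every constant $c$, we have $g_h(x,\alpha,c)=c$.
  \item For every $\psi\in C^\infty(\R^2)$ and $L>0$, we have
  \[
    g_h(x,\alpha,\psi+\xi)=\psi(x-h\alpha)+\xi+o(h)
  \]
  uniformly in $x$, in $\alpha$, and in the constant $\xi\in[-L,L]$.
\end{enumerate}
\end{assumption}

This is \cite[Assumption~2]{wg} with the locality condition removed. By (a) and (b), the value $g_h(x,\alpha,w)$ lies between $\min w$ and $\max w$.

We say that a scheme is \emph{convergent} if, for all small $h$, it has solutions $u_h$ that are bounded independently of $h$, and if every such family satisfies
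\[
  \max_{\Omega_h}|u_h-u|\to0\qquad\text{as }h\to0.
\]
The first requirement is called stability in \cite{bs,wg}. For the concrete schemes in \cite{wg}, the value $g_h(x,\alpha,w)$ involves only nodes $y\le x$ with $y\ne x$. For any scheme of this kind the solution is unique, so the statement applies to the function computed by sweeping through the grid.

\subsection{Schemes based on \texorpdfstring{$Du$}{Du}}

The first scheme is $u_h=U_hu_h$, where $U_hw:=0$ on $\Gamma$ and
\[
  U_hw(x) := \sup_{\alpha\in A}\bigl(g_h(x,\alpha,w)+h\ell(x,\alpha)\bigr)
  \qquad\text{for }x\in\Omega_h\setminus\Gamma.
\]
The map $U_h$ preserves order. For smooth $\psi$, Assumption~\ref{asm:g}(c) and Taylor's formula give
\begin{equation}\label{eq:expansion}
  U_h(\psi+\xi)(x)=\psi(x)+\xi+hH(x,D\psi(x))+o(h),
\end{equation}
uniformly for $x\in\Omega_h\setminus\Gamma$ and bounded $\xi$. We can now prove \cite[Theorem~3]{wg}.

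\begin{theorem}\label{th:U}
If $f$ is continuous and non-negative and Assumptions~\ref{asm:A} and~\ref{asm:g} hold, then the scheme $u_h=U_hu_h$ is convergent.
\end{theorem}

\begin{proof}
We first find a bounded family of solutions. We then verify the hypotheses of Lemma~\ref{le:criterion} for an arbitrary such family.
\begin{itemize}
  \item \emph{Existence}: Fix an upper barrier $\psi$. We have $U_h0\ge0$, and $U_h\psi\le\psi$ for small $h$ by \eqref{eq:expansion}. Following Tarski \cite{tarski}, let $w^*$ be the pointwise supremum of all $w$ with $0\le w\le\psi$ and $w\le U_hw$. By monotonicity, $w^*\le U_hw^*$. Then $U_hw^*$ is itself one of these functions $w$, and so $U_hw^*=w^*$.

  \item \emph{Upper bound}: Let $\psi$ be an upper barrier, and let $\xi=\max_{\Omega_h}(u_h-\psi)$ be attained at $x$. Note that $\xi$ is bounded independently of $h$. If $\xi>0$, then $x\notin\Gamma$. For small $h$, the inequality $u_h\le\psi+\xi$ and \eqref{eq:expansion} then yield the contradiction
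  \[
    u_h(x)=U_hu_h(x)\le U_h(\psi+\xi)(x)<\psi(x)+\xi=u_h(x).
  \]

  \item \emph{Lower bound}: Let $\psi$ be a lower barrier, and let $\xi=\min_{\Omega_h}(u_h-\psi)$ be attained at $x$. If $\xi<0$, then $x\notin\Gamma$, and for small $h$ we obtain in the same way the contradiction
  \[
    u_h(x)\ge U_hu_h(x)\ge U_h(\psi+\xi)(x)>\psi(x)+\xi=u_h(x).\qedhere
  \]
\end{itemize}
\end{proof}

\subsection{Schemes based on \texorpdfstring{$D(u^2)$}{D(u2)}}

The second scheme is $u_h=V_hu_h$, where $V_hw:=0$ on $\Gamma$ and
\[
  V_hw(x) := \sup_{\alpha\in A}\Bigl(h\ell(x,\alpha)+\sqrt{h^2\ell(x,\alpha)^2+g_h(x,\alpha,w)^2}\Bigr)
\]
for $x\in\Omega_h\setminus\Gamma$. It is derived from an equation that is singular where $u=0$. This causes no difficulty here, since upper barriers are positive. The next result is \cite[Theorem~4]{wg}.

\begin{theorem}\label{th:V}
If $f$ is continuous and non-negative and Assumptions~\ref{asm:A} and~\ref{asm:g} hold, then the scheme $u_h=V_hu_h$ is convergent.
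\end{theorem}

\begin{proof}
We use three properties of $V_h$:
\begin{enumerate}[label=(\roman*)]
  \item $V_hw\ge\max\{U_hw,0\}$ for every $w$.
  \item $V_h$ preserves order on non-negative functions.
  \item $V_h(\psi+\xi)=U_h(\psi+\xi)+O(h^2)$ for each upper barrier $\psi$, uniformly on $\Omega_h$ and in $\xi\ge0$.
\end{enumerate}
The first two are immediate. The third follows from $0\le\sqrt{a^2+g^2}-g\le a^2/(2g)$, applied with $a=h\ell(x,\alpha)$ and $g=g_h(x,\alpha,\psi+\xi)\ge\min_\Omega\psi>0$.

By (i), all solutions are non-negative. By (ii) and (iii), the existence step and the upper bound in the proof of Theorem~\ref{th:U} therefore hold with $V_h$ in place of $U_h$. The lower bound only used the inequality $u_h\ge U_hu_h$, which follows from (i).
\end{proof}

The concrete schemes $(\mathrm V_1)$ and $(\mathrm V_\infty)$ of \cite{wg} interpolate $w^2$ instead of $w$. That is, they replace $g_h(x,\alpha,w)^2$ by $g_h(x,\alpha,w^2)$, where $g_h$ is linear interpolation between three neighbouring nodes with non-negative weights. This change adds a variance under the square root, which is non-negative, and which is $O(h^2)$ for $w=\psi+\xi$. Thus (i)--(iii) remain valid, and these schemes converge too.

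\section{Conclusion}

For continuous $f\ge0$ and under Assumptions~\ref{asm:A} and~\ref{asm:g}, the convergence of the schemes of \cite{wg} follows from two constructions that do not involve the scheme. Averaging the value function gives upper barriers, and straightening an almost optimal path gives lower barriers. The scheme enters only through its monotonicity, its preservation of non-negativity, and its expansion on smooth functions.

The barriers also recover the uniqueness statement that the original proof takes as an input. Let $v\in C(\Omega)$ vanish on $\Gamma$ and be a viscosity solution in $(0,1]^2$, meaning that $H(x,D\psi)\ge0$ at local maxima and $H(x,D\psi)\le0$ at local minima of $v-\psi$ in this set, for all smooth $\psi$. Then $v-\psi$ has no positive maximum if $\psi$ is an upper barrier, and no negative minimum if $\psi$ is a lower barrier. Lemmas~\ref{le:upper} and~\ref{le:lower} give $v=u$.

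Like the original argument, ours gives no convergence rate, and it does not address the convergence of the reparametrisations obtained by backtracking.

\appendix
\section{Fully Discretised Schemes}\label{se:ddp}

In fully discretised dynamic programming, all steps join grid points. One sets $u_h=0$ on $\Gamma$ and
\begin{equation}\label{eq:ddp}
  u_h(x)=\max_{\alpha\in A_h}\bigl(u_h(x-h\alpha)+h\ell(x,\alpha)\bigr)
  \qquad\text{for }x\in\Omega_h\setminus\Gamma.
\end{equation}
A step that leaves $\Omega$ may either be discarded, with the convention $\max\emptyset=0$, or be evaluated with $u_h=0$ outside $\Omega$. The proof below covers both choices. In each case, recursion in $x_1+x_2$ defines a unique solution, which is non-negative. The hypotheses are those of \cite[Appendix~B]{wg}.

\begin{assumption}\label{asm:Ah}
The sets $A_h\subset\mathbb N_0^2\setminus\{0\}$ are finite, and $\max_{\alpha\in A_h}h|\alpha|\to0$ as $h\to0$. For every unit vector $\beta\ge0$, there are $\alpha_h\in A_h$ with $\alpha_h/|\alpha_h|\to\beta$ as $h\to0$.
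\end{assumption}

\begin{theorem}
If $f$ is continuous and non-negative and Assumption~\ref{asm:Ah} holds, then the solution of \eqref{eq:ddp} satisfies $\max_{\Omega_h}|u_h-u|\to0$ as $h\to0$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{le:criterion} with $A=\{\beta\ge0 : |\beta|=1\}$. For a barrier $\psi$, Taylor's formula gives
\begin{equation}\label{eq:step}
  \frac{\psi(x-h\alpha)+h\ell(x,\alpha)-\psi(x)}{h|\alpha|}
  =\ell\Bigl(x,\frac{\alpha}{|\alpha|}\Bigr)-D\psi(x)\cdot\frac{\alpha}{|\alpha|}+o(1),
\end{equation}
uniformly for $x\in\Omega$ and $\alpha\in A_h$.
\begin{itemize}
  \item \emph{Upper bound}: Let $\psi$ be an upper barrier. For small $h$, the expression \eqref{eq:step} is negative and $\psi(x-h\alpha)>0$, for all $x\in\Omega$ and $\alpha\in A_h$. Induction on $x_1+x_2$ gives $u_h\le\psi$.

  \item \emph{Lower bound}: Let $\psi$ be a lower barrier. Since $A$ is compact, the directions of $A_h$ become uniformly dense in $A$. Moreover, $\ell(x,\beta)-D\psi(x)\cdot\beta$ is uniformly continuous on $\Omega\times A$. For small $h$, every $x\in\Omega$ therefore admits an $\alpha\in A_h$ that makes \eqref{eq:step} positive. The compact set $\{x\in\Omega : \psi(x)\ge0\}$ does not meet $\Gamma$, so for small $h$ no step from this set leaves $\Omega$. We now use induction on $x_1+x_2$. If $\psi(x)<0$, then $u_h(x)\ge0>\psi(x)$. Otherwise, with $\alpha$ as above,
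  \[
    u_h(x)\ge u_h(x-h\alpha)+h\ell(x,\alpha)\ge\psi(x-h\alpha)+h\ell(x,\alpha)>\psi(x).\qedhere
  \]
\end{itemize}
\end{proof}

\end{document}
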